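# How Far Successful Losers Can Go in Error-Driven Phonotactic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Magri and Kager (2015) show that well chosen losers let an error-driven ranking algorithm learn two inventories whose gaps are not all explained by inviolate markedness constraints. This paper bounds what any choice of losers can achieve. Take any such pattern in a finite idempotent system where every form has an unmarked candidate, and let its licit forms violate $m$ markedness constraints. If each faithfulness constraint must also protect $m+1$ independent contrasts, and markedness starts high enough, one data sequence makes every loser subroutine overgenerate. For large $m$, the bound $m+1$ cannot be lowered. For the first of Magri and Kager's inventories, a single contrast suffices.

## 1 Error-driven learning and the problem of the power of the loser

An *error-driven ranking algorithm* (EDRA) learns a phonotactics within Optimality Theory (Prince and Smolensky, 2004) by re-ranking constraints whenever it fails on a licit form (Tesar and Smolensky, 1998; Boersma, 1998). I adopt the version of Magri and Kager (2015), henceforth M&K. A *system* consists of finitely many forms, a set of candidates for each form (including the form itself), and finitely many faithfulness and markedness constraints. All systems are assumed to satisfy (1).

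(1)
- a. A mapping $(x,z)$ violates some faithfulness constraint if and only if $z\neq x$.
- b. Every form has an *unmarked* candidate, which violates no markedness constraint.
- c. Every grammar is *idempotent*: a form is licit if and only if it is mapped to itself.

In the examples below, the forms fall into classes of mutual candidates, and faithfulness consists of IDENT constraints for fully specified features. This ensures (1c). Indeed, if $z$ beats $y$ for the input $y$, the deciding constraint is a markedness constraint above the IDENT constraints of all features on which they differ. Hence $z$ beats $y$ for every input (see Magri, 2018, for the general theory).

The EDRA keeps a ranking value $\theta_C$ for each constraint $C$. Faithfulness starts at $0$ and markedness at $\theta>0$. Given a licit form $y$, the EDRA compares the winner $(y,y)$ with a loser $(y,z)$. I write this comparison $y\sim z$. By (1a), some faithfulness constraint prefers the winner and none prefers the loser.

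A loser-preferring constraint is *undominated* if it is at least as high as every winner-preferring constraint. The comparison is an *error* if such a constraint exists. An error allows the update (2).

(2)
- a. Demote one or more undominated loser-preferring constraints by $1$.
- b. Promote each of the $w$ winner-preferring constraints by $p(w)$.

M&K use $p(w)=1/(w+1)$, following Magri (2012). I allow any promotion amounts which satisfy (3), where $\rho=p(1)$.

$$0<\rho\le 1,\qquad 0<p(w)\le\frac{1}{w-1+1/\rho}\tag{3}$$

This covers their rule, with $\rho=1/2$. It also covers $p(w)=\rho/w$, however small $\rho$ is.

A *subroutine* chooses the error and the constraints to demote. As in M&K, it must return an error whenever the current form has one. Nothing else is required: it may be random, take any amount of time, and know both the target and the future data.

A run *ends* when no licit form has an error. It *succeeds* if every ranking which respects the final values generates the target pattern. It *overgenerates* if every such ranking admits an illicit form. A subroutine is *successful* if all its runs which end succeed. "Large $\theta$" means above a threshold which depends only on the system and on $p$.

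M&K's subroutine, here called the *closest subroutine*, splits each error into errors with a single loser-preferring constraint. It then picks uniformly among those with the smallest $w$. This paper asks how much can be learned with this subroutine, or with any other.

## 2 Bystanders as a test for subroutines

A pattern is *$\mathcal F$-irrelevant* if each illicit form violates a markedness constraint which no licit form violates. Otherwise it is *$\mathcal F$-relevant*. On $\mathcal F$-irrelevant patterns, the EDRA's success does not depend on the losers (Magri, 2013, 2014). M&K prove that the closest subroutine also learns two $\mathcal F$-relevant patterns.

In the first, the mutual candidates are [k g x ɣ], and only [k ɣ] are licit. The faithfulness constraints are IDENT[VOI] and IDENT[CONT]. The markedness constraints are NOVOISTOP against [g], NOVOIFRIC against [ɣ], and NODORFRIC against [x ɣ]. Admitting [ɣ] without [x] requires (4).

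(4) IDENT[VOI] ≫ NODORFRIC ≫ IDENT[CONT]

The second adds the candidates [ʔ h ɦ], a dedicated markedness constraint against each of them, and IDENT[DOR]. Its licit forms are [k g ɣ h].

One limit on such results is known: restrictive learning is NP-hard over arbitrary systems (Magri, 2010). That result does not say which patterns cause trouble. Nor does it constrain a subroutine which already knows the target.

The limit proved here comes from the fact that both test cases are fragments of languages. A language with the velars [k ɣ] might also contrast [p] with [f]. IDENT[CONT] must then outrank a constraint against labial fricatives. Definition (5) idealizes this situation.

(5) To add a *bystander* for a faithfulness constraint $F$ is to add two licit forms $s$ and $s^\circ$, which make up a class of mutual candidates on their own. The unfaithful mappings between them violate $F$ and no other faithfulness constraint. The form $s^\circ$ is unmarked. The form $s$ violates a single, new markedness constraint, which no other form violates.

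Keeping the classes apart matches M&K's own assumption of place impermeability. Adding bystanders preserves (1). It also leaves the phonological analysis intact, since the old target ranking still works with the new constraints at the bottom.

Bystanders do affect the learner, because they promote $F$. Magri (2014) identifies the danger that faithfulness is promoted too high, and tunes the promotion amount to avoid it. The obstacle below concerns the *relative* heights of constraints, and it arises under every rule in (3).

## 3 How many bystanders the first test case tolerates

Suppose that a faithfulness constraint must overtake $n$ markedness constraints, through updates in which it is the only winner-preferring constraint. Its final height depends on the schedule. If the $n$ constraints are demoted in rotation, it ends near $\mathrm{lo}(n)$. If each is demoted fully before the next is touched, it ends near $\mathrm{hi}(n)$.

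$$\mathrm{lo}(n)=\theta-\frac{\theta}{1+\rho n},\qquad \mathrm{hi}(n)=\theta-\frac{\theta}{(1+\rho)^n}\tag{6}$$

In the first test case, IDENT[VOI] owes its lead over IDENT[CONT] to having to overtake NOVOIFRIC. One bystander lets IDENT[CONT] cancel that lead.

To separate the subroutines, give IDENT[VOI] a larger advantage by replacing NOVOIFRIC with $k$ copies. The closest subroutine picks among the copies at random, which is nearly a rotation. The *ordered subroutine* instead breaks ties by a fixed, arbitrary order on the loser-preferring constraints. It tolerates exponentially more bystanders in this family, and no subroutine tolerates more.

**Theorem 1** *Take the first test case with $k\ge1$ copies of* NOVOIFRIC. *Add $b$ bystanders for* IDENT[CONT] *and any number for* IDENT[VOI].

- *(a) If $b\ge k$, no subroutine is successful, for any $\theta$.*
- *(b) If $b<k$, the ordered subroutine is successful for large $\theta$.*
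- *(c) If $(1+\rho)^b<1+\rho k$, the closest subroutine is successful for large $\theta$. If $(1+\rho)^b>1+\rho k$, there are data sequences on which it overgenerates with probability tending to $1$ as $\theta\to\infty$.*

M&K's first theorem concerns $k=1$ and no bystanders. By (a), it has no extension to [p f k ɣ], however the losers are chosen. Appendix A.3 also gives a version in which labials and coronals have all four obstruents and share the velars' voicing constraints.

## 4 How to analyze all subroutines at once

In an arbitrary system, a subroutine has much more freedom. Its losers can promote several faithfulness constraints together. They can also promote markedness constraints, which can then be demoted again to lift faithfulness further.

The main step of the proof shows that this freedom yields almost no extra height. If only $m$ markedness constraints are demoted, no faithfulness constraint exceeds $\mathrm{hi}(m)+O(\sqrt\theta)$. Once the original forms are learned, every markedness constraint they violate therefore lies below that ceiling. Then $m+1$ bystanders suffice to lift a faithfulness constraint above it.

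**Theorem 2** *Take a pattern generated in a system satisfying (1), whose licit forms violate $m$ markedness constraints altogether. Add $b$ bystanders for each faithfulness constraint, and let $\theta$ be large.*

- *(a) If the pattern is $\mathcal F$-irrelevant, every subroutine is successful.*
- *(b) If it is $\mathcal F$-relevant and $b\ge m+1$, a single data sequence makes every subroutine overgenerate.*
- *(c) For every $m\ge1$, some $\mathcal F$-relevant pattern has a successful subroutine whenever $b<m$. Under M&K's promotion rule, this also holds for $b=m$ if $m$ is large enough.*

Part (a) is Magri's guarantee, reproved here under (1) and (3). Part (b) is its converse, and part (c) shows that the converse is sharp. Part (b) persists if the language contains further classes of forms with their own markedness constraints, since feeding those last only raises faithfulness. Thus $m$ only has to count the constraints of the fragment which contains the gap.

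The data in (b) come in an unfavorable order. With more bystanders, the order no longer matters, provided the pattern excludes some order of the faithfulness constraints.

**Theorem 3** *Take a pattern and $m$ as in theorem 2. Add $b_F$ bystanders for each faithfulness constraint $F$, and let $\theta$ be large.*

- *(a) Every run ends with $F$ above the faithfulness constraint $G$ if*
$$1+\rho\, b_F>(1+\rho)^{m+b_G}.\tag{7}$$
- *(b) If some order of the faithfulness constraints occurs in no ranking which generates the pattern, the numbers $b_F$ can be chosen so that every run overgenerates.*
- *(c) If $m\ge1$ and (7) is strictly reversed, there is a pattern with that $m$ which requires $G\gg F$ and on which some run succeeds.*

Under M&K's promotion rule, every run on their first test case overgenerates once three bystanders are added for IDENT[CONT] alone. The same holds for their second test case with nine bystanders for IDENT[DOR] alone.

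## 5 Conclusion

Among systems satisfying (1), the $\mathcal F$-irrelevant patterns are exactly those for which some subroutine remains successful for large $\theta$, however many bystanders are added. Every other pattern tolerates at most $m$ bystanders per faithfulness constraint. Within this limit, the choice of subroutine can make an exponential difference.

The results rely on faithful underlying forms and on bystanders whose candidates are kept apart from the original forms. The proof of theorem 2(b) also takes $\theta$ exponential in $m$. Whether distant losers can do better when all forms are mutual candidates is left open.

## A Proofs

Let $q=1/(1+\rho)$. Then $1-q=\rho q$ and $\mathrm{hi}(n)=(1-q^n)\theta$. By (3), $p(w)\le 1/w$. Faithfulness constraints are never demoted.

### A.1 Analysis of an arbitrary run

Lemma 1 establishes the ceiling. Its proof defines a convex set of ranking vectors from which no one-at-a-time schedule leads above $\mathrm{hi}(m)$, rounding aside. It then shows that no update points away from that set. The technique of tracking the squared distance to a convex set is Blackwell's (1956).

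**Lemma 1** *Let $F$ be a faithfulness constraint and $\mathcal M=\{M_1,\dots,M_m\}$ a set of markedness constraints. Suppose that each update so far either demoted a member of $\mathcal M$, or left $F$ and $\mathcal M$ unchanged. Then there were at most $m^2(\theta+1)$ updates of the first kind, and*

$$\theta_F\le \mathrm{hi}(m)+m\sqrt{(m+1)(\theta+1)}.\tag{8}$$

*Proof.* Assume $m\geq1$, the other case being trivial. A constraint about to be demoted is at least as high as some faithfulness constraint. Hence no ranking value falls below $-1$. An update of the first kind promotes at most $\min(w-1,m-1)$ members of $\mathcal M$, each by at most $1/w$. The sum of the ranking values in $\mathcal M$ thus falls by at least $1/m$. It can fall by at most $m(\theta+1)$ in total, which bounds the number of updates.

Let $\mathbf v=(v_0,v_1,\dots,v_m)$ list the current values of $F,M_1,\dots,M_m$. Let $K\subseteq\mathbb R^{m+1}$ be the polyhedron defined by the inequalities (9), one for each sequence $i_1,\dots,i_r$ of distinct indices from $\{1,\dots,m\}$, with $0\le r\le m$.

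$$q^r v_0+(1-q)\sum_{j=1}^{r}q^{j-1}v_{i_j}\le \mathrm{hi}(m)\tag{9}$$

The initial vector lies in $K$, since the left side then equals $\mathrm{hi}(r)$. Let $\mathbf v'$ be the point of $K$ nearest to $\mathbf v$, and put $\mathbf d=\mathbf v-\mathbf v'$. I use two standard properties of projection onto a polyhedron. First, $\mathbf d\cdot(\mathbf v''-\mathbf v')\le0$ for every $\mathbf v''\in K$. Second, $\mathbf d$ is a non-negative combination of the coefficient vectors of the inequalities which are tight at $\mathbf v'$. In particular, $\mathbf d\ge0$.

I claim that (10) holds for all $i,\ell\ge1$.

(10)
- a. If $v_i\le v_\ell$, then $d_i\le d_\ell$.
- b. If $v_0\le v_\ell$, then $\rho\, d_0\le d_\ell$.

For (10a), swapping coordinates $i$ and $\ell$ of $\mathbf v'$ gives another point of $K$. Hence $(d_i-d_\ell)(v'_\ell-v'_i)\le0$. Now $v'_\ell-v'_i=(v_\ell-v_i)+(d_i-d_\ell)$. If $d_i>d_\ell$, both factors would be positive.

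For (10b), suppose first that $v'_\ell\le v'_0$. Then $d_\ell=v_\ell-v'_\ell\ge v_0-v'_0=d_0\ge\rho d_0$. Suppose next that $v'_\ell>v'_0$. Then every sequence tight at $\mathbf v'$ contains $\ell$. Otherwise, appending $\ell$ would increase the left side of (9) by $q^r(1-q)(v'_\ell-v'_0)>0$, contradicting $\mathbf v'\in K$. If $\ell=i_j$, the coefficient of $v_\ell$ is $\rho q^j$, which is at least $\rho$ times the coefficient $q^r$ of $v_0$. Combining the tight sequences gives (10b).

Now consider an update $\Delta$ which demotes $M_\ell$. Every promoted constraint is at most as high as $M_\ell$, and at most $w-1$ of them belong to $\mathcal M$. Further demotions only decrease $\mathbf d\cdot\Delta$. Thus (10) and (3) give

$$\mathbf d\cdot\Delta\le -d_\ell+p(w)\Big(\frac1\rho+w-1\Big)d_\ell\le0.$$

The new squared distance to $K$ is therefore at most $\|\mathbf d+\Delta\|^2\le\|\mathbf d\|^2+m+1$. By the bound on the number of updates, it never exceeds $m^2(m+1)(\theta+1)$. The case $r=0$ of (9) says that $v'_0\le\mathrm{hi}(m)$, and (8) follows. ■

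Taking $\mathcal M$ to contain all markedness constraints shows that every run makes finitely many updates. It also yields (11).

(11) For large $\theta$, every faithfulness constraint stays below $\theta-1$.

### A.2 Analysis of simple updates

Fix a faithfulness constraint $F$ and markedness constraints $B_1,\dots,B_b$. An update is *simple* if it demotes just one $B_j$ and promotes only $F$. To *call* $B_j$ is to perform such an update, unless $B_j$ is already below $F$. Feeding a bystander $s$ calls its constraint, and leaves the subroutine no choice. Since $q\rho=1-q$, we have (12).

(12) While $B_j$ is demoted only by simple updates, the average $q\theta_F+(1-q)\theta_{B_j}$ never decreases.

Lemma 2 makes (6) precise. Its part (c) extends the counting in M&K's lemma 5.

**Lemma 2** *Suppose that $B_1,\dots,B_b$ are re-ranked only by simple updates, while $F$ may also be promoted by other updates.*

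- *(a) $F$ gains at most $\mathrm{hi}(b)+2$ from these simple updates.*
- *(b) Once each $B_j$ has been called at least $t=\lfloor\theta/(1+\rho b)\rfloor+1$ times, all are below $F$.*
- *(c) When all are below $F$, we have $\theta_F\ge\mathrm{lo}(b)$.*
- *(d) If moreover no $B_j$ was demoted before $B_1,\dots,B_{j-1}$ were below $F$, then $\theta_F\ge\mathrm{hi}(b)$.*

*Proof.* (a) Discard the constraints which were never demoted, and number the others by the time of their last demotion. Let $B_j$ be demoted $t_j$ times, and put $c_j=\rho(t_1+\dots+t_j)$. Just before its last demotion,

$$c_j-\rho\le\theta_F\le\theta_{B_j}=\theta-t_j+1.$$

Substituting $t_j=(c_j-c_{j-1})/\rho$ gives $c_j\le qc_{j-1}+(1-q)(\theta+2)$. Hence $c_j\le(1-q^j)(\theta+2)$.

(b) A constraint which is below $F$ stays there. So if some $B_j$ is still not below $F$, it was demoted at each call, and $\theta_F\le\theta-t$. Every $B_i$ has then been demoted at least $t$ times, either because each call demoted it or because it is below $F$. Thus $\theta_F\ge\rho bt>\theta-t$, a contradiction.

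(c) Each $B_j$ has been demoted more than $\theta-\theta_F$ times. Hence $\theta_F\ge\rho b(\theta-\theta_F)$, which rearranges to the claim.

(d) When $B_1,\dots,B_{j-1}$ are first all below $F$, we have $\theta_{B_j}=\theta$ and, by induction, $\theta_F\ge\mathrm{hi}(j-1)$. From then on, the average in (12) is at least $q\,\mathrm{hi}(j-1)+(1-q)\theta=\mathrm{hi}(j)$. Once $B_j$ is below $F$, the value $\theta_F$ exceeds this average. ■

### A.3 Analysis of the first test case

Write $V$ for IDENT[VOI], $C$ for IDENT[CONT], $S$ for NOVOISTOP, $D$ for NODORFRIC, and $N_1,\dots,N_k$ for the copies of NOVOIFRIC. The form [k] has no errors. The comparisons for [ɣ] are listed in (13), where W and L mark winner- and loser-preferring constraints.

(13)

| | $V$ | $C$ | $S$ | $D$ | each $N_j$ |
|---|---|---|---|---|---|
| ɣ ∼ x | W | | | | L |
| ɣ ∼ k | W | W | | L | L |
| ɣ ∼ g | | W | W | L | L |

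Since $S$ is never demoted, (11) makes [g] illicit for large $\theta$. The form [x] is illicit if $\theta_D>\theta_C$, and licit if $\theta_C>\theta_D$.

*Proof of theorem 1.* I start with the claims of success. Given [ɣ], the closest and the ordered subroutines choose ɣ ∼ x until every $N_j$ is below $V$. Let $h$ be the height of $V$ at that time. By lemma 2, $h\ge\mathrm{lo}(k)$ for the closest subroutine and $h\ge\mathrm{hi}(k)$ for the ordered one. By (11), each $N_j$ is then also below $S$, and is never demoted again.

The remaining updates triggered by [ɣ], say $n$ of them, demote $D$. Only the first can use ɣ ∼ g, because afterwards $D$ is below $S$. At the end, $D$ is below $V$ or $C$, so $n\ge2$ by (11). The last of these updates thus uses ɣ ∼ k, and just before it $\theta_D\ge\theta_V\ge h+(n-2)p(2)$. Using lemma 2(a) for $C$, the final values satisfy

$$\theta_D\ge h+np(2)-3,\qquad \theta_C\le\mathrm{hi}(b)+2+np(2).$$

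The run succeeds if $h>\mathrm{hi}(b)+5$. For large $\theta$, this proves (b) and the first half of (c).

For the claims of failure, feed the bystanders for $C$ until they have no errors, then do the same with [ɣ], and finally with the bystanders for $V$. Let $c$ be the gain of $C$ in the first stage. Let $c'$ be the gain of $V$ from ɣ ∼ x. The other two rows of (13) give $C$ at least as much as $V$. Therefore, if $c\ge c'$, the second stage ends with $\theta_C\ge\theta_V$. As ɣ ∼ k is no longer an error, $\theta_C>\theta_D$. The third stage changes neither value, so the run overgenerates.

For (a), consider in isolation one faithfulness constraint at $0$ and $k$ markedness constraints at $\theta$. Let $r$ be the greatest length of a sequence of simple updates that they allow. Under any subroutine, the updates by ɣ ∼ x yield such a sequence if we keep one demoted copy from each. Indeed, discarding all other re-rankings only lowers $V$ and raises the copies. Thus $c'\le\rho r$. If $b\ge k$, the first stage can begin by reproducing a longest sequence. Then $c\ge\rho r\ge c'$.

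For the second half of (c), feed the bystanders for $C$ one at a time, so that $c\ge\mathrm{hi}(b)>\mathrm{lo}(k)$. The random choices of the closest subroutine can be realized by calling independent, uniformly drawn copies. Fix $\varepsilon>0$, and consider the first $\lceil(1+\varepsilon)k\theta/(1+\rho k)\rceil$ calls. By the law of large numbers, with probability tending to $1$ they include each copy more than $\theta/(1+\rho k)$ times. Lemma 2(b) then gives $c'\le(1+\varepsilon)\mathrm{lo}(k)+1$. For small $\varepsilon$ and large $\theta$, this is less than $c$. ■

The failure also occurs with full classes of obstruents. Take $k=1$. Add the classes [p b f v] and [t d s z], subject to NOVOISTOP and NOVOIFRIC, together with NOLABFRIC and NOCORFRIC. Let the target be [p f v t s z k ɣ].

Feed [f] and then [s] until they have no errors. At most one update uses f ∼ b or s ∼ d, since it lifts $S$ above $\theta$. The other updates are simple. Thus $\theta_V\le1$, and (12) gives $\theta_C\ge\mathrm{hi}(2)-1$. Feeding [ɣ] next increases $\theta_V-\theta_C$ by at most $\rho r\le\mathrm{hi}(1)+2$. For large $\theta$, the constraint $D$ therefore falls below $C$. No error promotes $D$, so every completion of the run admits [x].

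### A.4 An extremal system

The sharpness claims use a system with two features, protected by IDENT constraints $V$ and $C$. The forms are mutual candidates and are listed in (14), where $1\le j<m$.

(14)

| form | features | markedness violations |
|---|---|---|
| $u$ | $(0,0)$ | none |
| $x$ | $(0,1)$ | $M_m$ once |
| $y$ | $(1,0)$ | each of $M_1,\dots,M_m$ once |
| $z_j$ | $(j+1,0)$ | $Z_j$ once; $M_i$ once for $i<j$, twice for $i>j$ |

The ranking $Z_1,\dots,Z_{m-1}\gg V\gg M_1,\dots,M_m\gg C$ generates $\{u,y\}$. This pattern is $\mathcal F$-relevant because of $x$. It requires $V\gg M_m$ for $y$ to beat $u$, and then $M_m\gg C$ for $x$ to be illicit. By (11), for large $\theta$ a run succeeds whenever it ends with $M_m$ above $C$.

The subroutine in lemma 3 first uses the losers $z_j$ to lift $M_m$ slightly above $\theta$. This gain settles the borderline case $b=m$.

**Lemma 3** *Add any number of bystanders to (14), let $\theta$ be large, and put $\lambda=\sum_{w=3}^{m+1}p(w)$. Some subroutine promotes $C$ only through its bystanders, and ends every run with*

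$$\theta_{M_m}\ge\mathrm{hi}(m)+(1-q)\lambda-2.$$

*Proof.* On the $j$th presentation of $y$, for $j<m$, choose $y\sim z_j$. Its loser-preferring constraint is $M_j$. Its $m-j+2$ winner-preferring constraints are $V$, $Z_j$ and $M_{j+1},\dots,M_m$. By induction, $M_j,\dots,M_m$ are tied at a value of at least $\theta$, while $Z_j$ is at $\theta$ and $V$ is lower. The comparison is thus an error. After these updates, each $M_j$ has a value of at least $\theta-1$, and $M_m$ is at $\theta+\lambda$.

On later presentations, choose $y\sim u$ and demote the first $M_j$ which is not below $V$. If there is none, $y$ has no error, because $V$ prefers the winner in all its comparisons. By (11), each $M_j$ is demoted in this way at least once.

As in lemma 2(d), we have $\theta_V\ge(1-q^{m-1})(\theta-1)$ when the turn of $M_m$ comes. From then on, (12) gives

$$q\theta_V+(1-q)\theta_{M_m}\ge\mathrm{hi}(m)+(1-q)\lambda-1.$$

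Just before its last demotion, $M_m$ is at least as high as $V$, and hence at least as high as this average. ■

### A.5 Putting the pieces together

*Proof of theorem 2.* (a) When the run ends, all licit forms are accepted. An illicit form $x$ violates a markedness constraint which no licit form violates. That constraint is never demoted, so by (11) it outranks all faithfulness constraints. Only faithfulness constraints can prefer $x$ to its unmarked candidate. Hence $x$ is not mapped to itself, and it is illicit by (1c).

(b) Let $\mathcal M$ contain the $m$ markedness constraints violated by the original licit forms. Since the pattern is $\mathcal F$-relevant, some illicit form $x$ violates no markedness constraint outside $\mathcal M$. Take $\theta$ so large that the right side of (8) is at most $\mathrm{hi}(m+1)$.

First, feed the list of original licit forms more than $m^2(\theta+1)$ times. Every update demotes a member of $\mathcal M$. By lemma 1, some pass causes no update, so these forms are left without errors. By the same lemma, no faithfulness constraint exceeds $\mathrm{hi}(m+1)$.

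Each $M\in\mathcal M$ is violated by some licit form $y$. In the comparison of $y$ with its unmarked candidate, $M$ prefers the loser, and only faithfulness constraints prefer the winner. As this comparison is not an error,

$$\theta_M<\mathrm{hi}(m+1)\quad\text{for every }M\in\mathcal M.\tag{15}$$

Next, feed each bystander $\lfloor\theta\rfloor+1$ times in a row. This puts its markedness constraint below its faithfulness constraint. The original markedness constraints do not move and faithfulness only rises. Hence no old error returns, and the run ends. By lemma 2(d), every faithfulness constraint ends at or above $\mathrm{hi}(b)\ge\mathrm{hi}(m+1)$.

By (15), every faithfulness constraint now outranks every markedness constraint violated by $x$. By (1a), $x$ is mapped to itself. The data sequence did not depend on the subroutine.

(c) Use the system (14) and the subroutine of lemma 3. By lemma 2(a), $\theta_C\le\mathrm{hi}(b)+2$. Every run thus succeeds if

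$$\mathrm{hi}(m)-\mathrm{hi}(b)+(1-q)\lambda>4.$$

For $b<m$, this holds when $\theta$ is large. Under M&K's rule, $(1-q)\lambda=\frac13\big(\frac14+\dots+\frac1{m+2}\big)$. This exceeds $4$ for large $m$, which covers $b=m$. ■

*Proof of theorem 3.* (a) By lemma 2(c), every run ends with $\theta_F\ge\mathrm{lo}(b_F)$. Apply lemma 1 to $G$, with $\mathcal M$ consisting of the $m$ violated constraints and the constraints of the bystanders for $G$. Updates by the other bystanders leave all of these unchanged. Thus $\theta_G\le\mathrm{hi}(m+b_G)+O(\sqrt\theta)$. By (7), the difference $\mathrm{lo}(b_F)-\mathrm{hi}(m+b_G)$ is a positive multiple of $\theta$.

(b) Choose the numbers $b_F$ from the bottom of the excluded order upward, so that (7) holds for each adjacent pair. By (a), every final ranking contains that order, and so does not generate the target. It accepts all licit forms, and must therefore accept an illicit one.

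(c) Use (14) with $G=V$ and $F=C$. Feed the bystanders for $V$ one at a time. Then feed $y$ with the loser $u$, demoting $M_1,\dots,M_m$ one at a time. Lemma 2(d) gives $\theta_V\ge\mathrm{hi}(m+b_G)$, and the last of these updates leaves $M_m$ at most $2$ below $V$. Finally, feed the bystanders for $C$ in rotation. By lemma 2(b), $\theta_C\le\mathrm{lo}(b_F)+b_F$. If (7) is strictly reversed and $\theta$ is large, $M_m$ ends above $C$. ■

It remains to check the two numbers given after theorem 3, where $\rho=1/2$. In the first test case, $m=2$ and $1+3/2>(3/2)^2$. Three bystanders thus force IDENT[CONT] above IDENT[VOI], against (4).

In the second test case, $m=4$ and $1+9/2>(3/2)^4$. Nine bystanders thus force IDENT[DOR] above IDENT[CONT]. The licit forms [g] and [ɣ] differ only in continuancy. Hence IDENT[CONT] outranks every markedness constraint which distinguishes them, including NODORFRIC. That is the only markedness constraint violated by [x], and every candidate which satisfies it violates IDENT[CONT] or IDENT[DOR]. So [x] is admitted.
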